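# Heuristic Search in Belief Space with Tight Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of backups that heuristic search value iteration (HSVI) needs to solve a discounted POMDP to accuracy $\epsilon$. The POMDP has $n\ge3$ hidden states and *arbitrarily many* actions and observations. We show that, with its original stopping thresholds, HSVI can take time exponential in the horizon on four states, so covering numbers do not bound its running time. With slightly tighter thresholds it becomes polynomial for fixed $n$, and we determine the exact exponents. Up to logarithmic factors, the worst case is $\epsilon^{-(n-1)}$ with sawtooth upper bounds and $\epsilon^{-n/2}$ with convex hull upper bounds. Sampling the observations instead of choosing them greedily gives $\epsilon^{-(n-1)/2}$, an exponent that no choice of backups can improve.

## 1 Introduction

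Partially observable Markov decision processes (POMDPs) are the standard model for acting under hidden state. Many successful planners for them are based on optimistic search. HSVI (Smith and Simmons, 2004, 2005) keeps upper and lower bounds on the value function, follows the action that the upper bound favors, and tightens both bounds along the way. SARSOP (Kurniawati et al., 2008) builds on the same design.

A central question is how far one backup generalizes to other beliefs. The original guarantee for HSVI ignores generalization and is exponential in the horizon. Guarantees based on covering numbers scale as $\epsilon^{-(n-1)}$ for $n$ hidden states. They concern other algorithms, and their exponent takes no advantage of convexity. To our knowledge, the worst-case complexity of HSVI for a fixed number of states has remained undetermined.

In this paper we determine it. At depth $t$, HSVI stops descending once its bounds are within $\epsilon\gamma^{-t}$ of each other, where $\gamma$ is the discount factor. We consider all thresholds $\epsilon\rho^{-t}$ with $\gamma\le\rho<1$, and say that there is *slack* if $\rho>\gamma$.

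| Search rule | Upper bound | Worst-case number of backups |
|---|---|---|
| HSVI, original thresholds | either | at least $2^{1/(1-\gamma)}-1$, with $n=4$ and $\epsilon\ge1/16$ |
| HSVI with slack | sawtooth | $\widetilde\Theta(\epsilon^{-(n-1)})$ |
| HSVI with slack | convex hull | $\widetilde\Theta(\epsilon^{-n/2})$ |
| Sampled observations | convex hull | $\widetilde\Theta(\epsilon^{-(n-1)/2})$, optimal |

In the last three rows, $n,\gamma,\rho$ are fixed. The tilde hides powers of $\log(1/\epsilon)$ and $\log(1/\beta)$, where $\beta$ is the smallest positive coordinate of a belief reachable within the search depth.

The exponent $n/2$ may be unexpected. Convex functions on the belief simplex can be approximated with $O(\epsilon^{-(n-1)/2})$ pieces. However, the optimistic bound of a POMDP interpolates values and has no slope information. Where the value function is flat, the hull of the visited beliefs can grow one thin shell at a time. We show that the greedy observation rule can be forced to do this, and that nothing worse can happen.

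## 2 Related Literature

Point-based methods rely on the convexity of POMDP value functions (Smallwood and Sondik, 1973). Upper bounds by interpolation were developed by Lovejoy (1991) and Hauskrecht (2000). Smith and Simmons (2004) introduced HSVI with convex hull interpolation. They bounded its number of backups by $O(T(|\mathcal A||\mathcal O|)^T)$, where $T$ is the search depth and $\mathcal A,\mathcal O$ are the action and observation sets. Their second version (2005) uses the cheaper sawtooth interpolation.

Another line of work measures the size of the belief space. Pineau et al. (2006) and Smith and Simmons (2005) bound the error of point-based value iteration by the density of the sampled beliefs. Hsu et al. (2007) give a planner that is polynomial in the covering number of the reachable beliefs, and Zhang et al. (2014) combine packings with heuristic search. In the worst case these covers have order $\epsilon^{-(n-1)}$. Slack in the thresholds is not our idea: Horák et al. (2017) use it to prove termination of HSVI for one-sided games. We show that the original thresholds can be exponentially worse even in a POMDP.

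Charging each unsuccessful trial to a new cell of a net is a standard argument. Yang et al. (2019) apply it to optimistic nearest-neighbor value estimates in deterministic control. Lan (2022) and Zhang and Sun (2022) apply it to dual dynamic programming. Our sawtooth upper bound is this argument in suitable coordinates.

Our convex hull bounds need a finer count. It builds on the idea of packing points together with their normals (Dudley, 1974; Bronshtein and Ivanov, 1975), using the parametrization of Minty (1962). The additional ingredient is that a backup supplies a whole segment of separating slopes.

## 3 Problem Formulation

We recall the model and the algorithm.

### 3.1 Discounted POMDP

A POMDP has $n\ge3$ states, finite sets $\mathcal A$ and $\mathcal O$, a kernel $P(s',o\mid s,a)$, rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial belief $b_0$. Put $H=1/(1-\gamma)$ and $d=n-1$. Beliefs form a simplex $\Delta$ with corners $e_s$.

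Let $r(b,a)$ be the expected reward, and let $b^{a,o}$ be the posterior after action $a$ and observation $o$. For $W:\Delta\to\mathbb R$, define
$$Q^W(b,a)=r(b,a)+\gamma\sum_oP(o\mid b,a)\,W(b^{a,o}),\qquad \mathcal BW(b)=\max_aQ^W(b,a).$$
Observations of probability zero are always omitted. The operator $\mathcal B$ is monotone and preserves convexity. Its fixed point is the optimal value function $V:\Delta\to[0,H]$, which is convex.

We write $|\cdot|$ for the Euclidean norm. Positive constants $C,c$ depend only on $n$ and may change between occurrences.

### 3.2 Heuristic Search and Backup Complexity

The lower bound is $L(b)=\max_{\alpha\in\Gamma}\langle\alpha,b\rangle$ for a finite set $\Gamma\subset[0,H]^n$. Initially $H\max_a\min_sr(s,a)\le L\le V$, as holds for the usual blind-policy initialization.

The upper bound comes from stored pairs $(b_i,v_i)$ with $V(b_i)\le v_i\le H$. Initially only the corners are stored. The *convex hull* bound is
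$$U(b)=\min\Big\{\sum_i\mu_iv_i:\ \mu\ge0,\ \sum_i\mu_ib_i=b\Big\}.\tag{1}$$
The *sawtooth* bound is the same minimum with positive weight on at most one non-corner point. The *width* is $w=U-L$.

A *backup* at $b$ stores $(b,\mathcal BU(b))$. It also adds to $\Gamma$ the usual vector $\alpha\in[0,H]^n$, which satisfies $\langle\alpha,\cdot\rangle\le\mathcal BL$ with equality at $b$. Nothing is pruned. Thus $U$ decreases, $L$ increases, and $L\le V\le U$ always holds.

> **Algorithm 1: HSVI with thresholds $\epsilon_t=\epsilon\rho^{-t}$**
>
> While $w(b_0)>\epsilon$, run the following *trial*, starting from $t=0$.
> 1. Choose $a\in\arg\max_aQ^U(b_t,a)$.
> 2. Choose $o\in\arg\max_oP(o\mid b_t,a)\,\big(w(b_t^{a,o})-\epsilon_{t+1}\big)$ and set $b_{t+1}=b_t^{a,o}$.
> 3. If $w(b_{t+1})>\epsilon_{t+1}$, increase $t$ and return to Step 1.
> 4. Otherwise back up $b_t,b_{t-1},\dots,b_0$. We say that the trial *ends at depth $t$*.

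Ties are broken arbitrarily. The original algorithm has $\rho=\gamma$. We count backups until termination, for $0<\epsilon\le1/2$. Define
$$\theta=1-\frac\gamma\rho,\qquad T=\Big\lceil\frac{\ln(2H/\epsilon)}{1-\rho}\Big\rceil,\qquad \Lambda=2+\log_2\frac1\beta,$$
where $\beta$ is the smallest positive coordinate of a belief reachable in at most $T$ steps. Since $\epsilon_T>H$, every trial ends at a depth below $T$.

If all nonzero entries of $P$ and $b_0$ are at least $p$, then $\beta\ge p^{T+1}$. Hence $\Lambda\le2+(T+1)\log_2(1/p)$.

## 4 The Basic Case of Sawtooth Interpolation

The sawtooth bound consults one non-corner belief at a time, so it behaves like a nearest-neighbor estimate. Its complexity is that of covering the simplex.

**Theorem 1.** *With sawtooth interpolation and $\rho>\gamma$, Algorithm 1 performs at most*
$$\frac{C\Lambda^{n-1}}{(1-\rho)^2}\Big(\frac H{\theta\epsilon}\Big)^{n-1}$$
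*backups. Conversely, fix $n\ge3$ and $\gamma\le\rho<1$. For every small $\epsilon$, there is a POMDP with $\Lambda=O(1)$ on which it performs $\Omega(\epsilon^{-(n-1)})$ backups.*

We prove this in the appendix. For the upper bound, the deepest backup of a trial leaves a margin of $\theta\epsilon_t$ below the threshold, so no later trial ends nearby at the same depth. The lower bound uses a region on which $V$ is constant.

## 5 Search with Convex Hull Interpolation

We now turn to the bound (1), which can combine several stored beliefs.

### 5.1 Optimism and Bellman Consistency

**Assumption 1.** The initial upper bound satisfies $U(e_s)\ge\mathcal BU(e_s)$ for every $s$.

This holds if the corner values equal $H$. It also holds if they are the values of the fully observed MDP, as in the first version of HSVI. The next property is known as uniform improvability (Smith and Simmons, 2004).

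**Lemma 2.** *Under Assumption 1, the convex hull bound always satisfies $U\ge\mathcal BU$. Consequently, if $a$ is optimal at $b$, the error $D=U-V$ satisfies*
$$D(b)\ge\gamma\sum_oP(o\mid b,a)\,D(b^{a,o}).\tag{2}$$

*Proof.* Since $U$ decreases over time, every stored pair satisfies $v_i\ge\mathcal BU(b_i)$ for the current $U$. The function $\mathcal BU$ is convex, so (1) gives $U\ge\mathcal BU$. Subtracting $V(b)=Q^V(b,a)$ from $U(b)\ge Q^U(b,a)$ gives (2). ∎

### 5.2 An Algorithm with the Optimal Exponent

Our second algorithm keeps the optimistic action but simulates the observations, as in real-time dynamic programming (Barto et al., 1995; Geffner and Bonet, 1998). For this algorithm, define $T$ and $\Lambda$ using $\rho=\gamma$.

> **Algorithm 2: Search with sampled observations**
>
> While $w(b_0)>\epsilon$, run the following trial, using the convex hull bound.
> 1. For $t=0,\dots,T-1$, choose $a_t\in\arg\max_aQ^U(b_t,a)$, draw $o\sim P(\cdot\mid b_t,a_t)$, and set $b_{t+1}=b_t^{a_t,o}$.
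> 2. Back up $b_{T-1},\dots,b_0$.

## 6 Complexity Analysis

This section bounds the work of both algorithms and shows that the exponents are exact.

### 6.1 Main Results

**Theorem 3 (HSVI with the convex hull).** *With convex hull interpolation and $\rho>\gamma$, Algorithm 1 performs at most*
$$\frac{C\Lambda^{n-1}}{\theta(1-\rho)^2}\Big(\frac H{\theta\epsilon}\Big)^{n/2}$$
*backups. For $\rho=(1+\gamma)/2$, this is at most $C\Lambda^{n-1}H^3(H^2/\epsilon)^{n/2}$.*

**Theorem 4 (Sampled observations).** *Under Assumption 1, the expected number of backups of Algorithm 2 is at most*
$$C\Lambda^{n-1}T^5\Big(\frac{TH}\epsilon\Big)^{(n-1)/2}.$$

Only the running time of Algorithm 2 is uncertain. Its final bounds always enclose $V(b_0)$ in an interval of length at most $\epsilon$.

### 6.2 Proofs of the Main Theorems

We use three lemmas. The first describes the end of a trial, for either interpolation.

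**Lemma 5 (Progress).** *Suppose a trial of Algorithm 1 ends at depth $t$ with $b_t=b$. The bounds at the start of the trial satisfy*
$$U(b)-L(b)>\epsilon_t,\qquad \mathcal BU(b)-\mathcal BL(b)\le(1-\theta)\epsilon_t.$$

*Proof.* The first inequality holds because the trial expanded $b$. Let $a$ be the action chosen there. The largest score in Step 2 is nonpositive, so $w(b^{a,o})\le\epsilon_{t+1}$ for every $o$. Therefore
$$\mathcal BU(b)-\mathcal BL(b)\le Q^U(b,a)-Q^L(b,a)\le\gamma\epsilon_{t+1}=(1-\theta)\epsilon_t.\qquad∎$$

The second lemma is geometric. It counts points that lie well below the hull of their predecessors while staying close to the graph of one convex function.

**Lemma 6 (Packing tubes).** *Let $0<\delta\le\eta\le1$. For $k=1,\dots,N$, let $x_k,g_k,a_k\in[-1,1]^d$ and $v_k\in\mathbb R$ satisfy*
$$v_j\ge v_k+\langle g_k,x_j-x_k\rangle+\delta\qquad\text{for }j<k,\tag{3}$$
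$$v_j\ge v_k+\langle a_k,x_j-x_k\rangle-\eta\qquad\text{for all }j,k.\tag{4}$$
*Then $N\le C(\eta/\delta)\,\delta^{-(d+1)/2}$. If $a_k=g_k$ for every $k$, then $N\le C(\eta/\delta)\,\delta^{-d/2}$.*

*Proof.* Put $q_k(z)=v_k+\frac12|z-x_k|^2$. Completing the square in $x_j-x_k$ shows that
$$v_j\ge v_k+\langle g,x_j-x_k\rangle+\lambda\quad\Longrightarrow\quad q_j(z)\ge q_k(z)+\lambda-\tfrac12|z-x_k-g|^2.\tag{5}$$

Let $Z_k\subset[-3,3]^d$ consist of the points within distance $\sqrt{\delta/2}$ of the segment
$$\{x_k+(1-\tau)g_k+\tau a_k:\ 0\le\tau\le\delta/(4\eta)\}.$$
Mixing (3) and (4) with weights $1-\tau$ and $\tau$ leaves a margin $(1-\tau)\delta-\tau\eta\ge\delta/2$. By (5),
$$q_j(z)\ge q_k(z)+\delta/4\qquad(z\in Z_k,\ j<k).\tag{6}$$

Let $\sigma_k=\max\{|g_k-a_k|,\sqrt\eta\}$, so that $\sigma_k\le2\sqrt d$. Every $z\in Z_k$ satisfies $|z-x_k-a_k|\le2\sigma_k$. By (4) and (5),
$$q_j(z)\ge q_k(z)-3\sigma_k^2\qquad(z\in Z_k,\ \text{all }j).\tag{7}$$

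Now consider the indices with $\sigma_k\in(\sigma/2,\sigma]$. Suppose $z$ lies in $m\ge1$ of their tubes. By (6), the corresponding values $q_k(z)$ decrease by at least $\delta/4$ at each step. By (7), they decrease by at most $3\sigma^2$ in total. Thus $m\le1+12\sigma^2/\delta\le13\sigma^2/\delta$.

Each tube contains a ball and a cylinder of radius $\sqrt{\delta/2}$. Hence
$$\operatorname{vol}(Z_k)\ge c\,\delta^{(d-1)/2}\max\Big\{\sqrt\delta,\ \frac\delta\eta|g_k-a_k|\Big\}\ge c\,\delta^{(d-1)/2}\,\frac\delta\eta\,\sigma_k.$$
Comparing volumes, there are at most $C\sigma(\eta/\delta)\delta^{-(d+1)/2}$ such indices. Summing over $\sigma=2^{1-i}\sqrt d$, $i\ge0$, proves the first claim.

If $a_k=g_k$ for all $k$, each point lies in at most $13\eta/\delta$ tubes, and each tube has volume at least $c\delta^{d/2}$. This proves the second claim. ∎

The upper bound need not be uniformly Lipschitz near the boundary of $\Delta$, so we apply Lemma 6 in local coordinates.

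**Cells.** Classify a belief $b$ reachable in at most $T$ steps by the index $s_*$ of its first largest coordinate and by weights $\omega_s$, $s\ne s_*$. Set $\omega_s=0$ if $b(s)=0$. Otherwise let $\omega_s$ be the power of two with $b(s)/b(s_*)\in(\omega_s/2,\omega_s]$. There are at most $n\Lambda^d$ classes, which we call *cells*.

Within a cell, every belief has the form
$$b=b(s_*)\,\hat b(x),\qquad \hat b(x)=e_{s_*}+\sum_{s\ne s_*}\omega_sx_se_s,\qquad x\in[\tfrac12,1]^d,$$
where we take $x_s=1$ if $\omega_s=0$.

Extend a convex $W:\Delta\to[0,H]$ to $\mathbb R^n_+$ by positive homogeneity, and put $\widetilde W(x)=W(\hat b(x))/(4nH)$. This function is convex on $[0,2]^d$ with values in $[0,\frac12]$. Its subgradients on $[\frac12,1]^d$ therefore have norm at most one. The change of coordinates multiplies all values at $b$ by the factor
$$\frac1{4nH\,b(s_*)}\in\Big[\frac1{4nH},\frac1{4H}\Big].\tag{8}$$

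**Lemma 7 (Counting trials).** *Run either algorithm with the convex hull bound. Let $0<\delta\le\eta\le H$, and let $U,L$ denote the bounds at the start of a trial.*

*(a) At most $C\Lambda^d(\eta/\delta)(H/\delta)^{d/2}$ trials back up a belief at which $\mathcal BL-L\ge\delta$ and $V-\mathcal BL\le\eta$.*

*(b) At most $C\Lambda^d(\eta/\delta)(H/\delta)^{(d+1)/2}$ trials back up a belief at which $U-\mathcal BU\ge\delta$ and $\mathcal BU-V\le\eta$.*

*(c) Let $U^\circ$ be the upper bound at the start of some trial. From then on, at most $C\Lambda^d(\eta/\delta)(H/\delta)^{d/2}$ trials back up a belief at which $U-\mathcal BU\ge\delta$ and $U^\circ-V\le\eta$.*

*Proof.* Select one such backup from each trial being counted, and restrict attention to one cell. Index these backups chronologically by $k$, with coordinates $x_k$. Put $\delta'=\delta/(4nH)$ and $\eta'=\eta/(4H)$.

By monotonicity, a value stored at $b$ during a trial lies in $[V(b),\mathcal BU(b)]$. The accompanying vector satisfies $\langle\alpha,b\rangle\ge\mathcal BL(b)$.

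For (b), let $v_k$ be the stored value scaled by (8), and let $U_k$ be the bound at the start of its trial. Take $g_k\in\partial\widetilde U_k(x_k)$ and $a_k\in\partial\widetilde V(x_k)$. Then
$$v_j\ge\widetilde U_k(x_j)\ge v_k+\delta'+\langle g_k,x_j-x_k\rangle\qquad(j<k),$$
$$v_j\ge\widetilde V(x_j)\ge v_k-\eta'+\langle a_k,x_j-x_k\rangle\qquad(\text{all }j).$$
The first claim of Lemma 6 applies.

For (c), keep $v_k$ and $g_k$. For all $j,k$,
$$v_j\ge\widetilde U^\circ(x_j)-\eta'\ge\widetilde U_k(x_j)-\eta'\ge v_k-\eta'+\langle g_k,x_j-x_k\rangle.$$
We may therefore take $a_k=g_k$ and use the second claim.

For (a), write the new vector in the coordinates of the cell as $\ell_k(x)=\langle p_k,x\rangle-y_k$. We have $\ell_j(x_k)\le\ell_k(x_k)-\delta'$ for $j<k$. We also have $\ell_j(x_k)\le\widetilde V(x_k)\le\ell_k(x_k)+\eta'$ for all $j$. These are (3) and (4) for the points $p_k$ and values $y_k$, with both slopes equal to $x_k$. The second claim applies again.

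Summing over cells completes the proof. ∎

*Proof of Theorem 3.* Consider a trial ending at depth $t$, so that $\epsilon_t<H$. By Lemma 5, at its deepest backup,
$$(U-\mathcal BU)+(\mathcal BL-L)>\theta\epsilon_t.$$
Moreover, $V$ lies between $\mathcal BL$ and $\mathcal BU$, which differ there by at most $\epsilon_t$. So the trial is counted by Lemma 7(a) or (b), with $\delta=\theta\epsilon_t/2$ and $\eta=\epsilon_t$.

It follows that at most $C\Lambda^d\theta^{-1}(H/(\theta\epsilon_t))^{n/2}$ trials end at depth $t$. Each performs $t+1$ backups, and $\sum_t(t+1)\rho^{tn/2}\le(1-\rho)^{-2}$. For $\rho=(1+\gamma)/2$, both $\theta$ and $1-\rho$ are at least $1/(2H)$. ∎

*Proof of Theorem 4.* Divide the trials into phases. A new phase starts when $w(b_0)$ falls below half its value at the start of the current phase. There are $O(T)$ phases. Let $U^\circ$ be the upper bound at the start of a phase. We show that $U^\circ$ is already fairly accurate where later trials make progress, so that Lemma 7(c) can replace Lemma 7(b).

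Fix a trial in this phase and condition on the past. Using the bounds at its start, define
$$u=U-\mathcal BU,\qquad R=u+(\mathcal BL-L)_+,\qquad G=U^\circ-L,\qquad \phi_t=\gamma^t\,\mathbb E\,w(b_t).$$
Then $0\le u\le R\le w\le G\le H$. Since the actions are greedy for $U$,
$$\phi_t\le\gamma^t\,\mathbb E R(b_t)+\phi_{t+1}.$$

We have $\phi_0>\epsilon$ and $\phi_T\le\epsilon/2$, while $(1-\frac1{2T})^T\ge\frac12$. Hence there is a first $t<T$ with $\phi_{t+1}\le(1-\frac1{2T})\phi_t$. For this $t$,
$$\phi_s\le2\phi_t\quad(s\le t),\qquad \mathbb E R(b_t)\ge\frac{\gamma^{-t}\phi_t}{2T}\ge\frac\epsilon{4T}.\tag{9}$$

Lemma 2 and the greedy choice of actions give, respectively,
$$U^\circ(b_0)\ge\mathbb E\Big[\sum_{s<t}\gamma^sr(b_s,a_s)+\gamma^tU^\circ(b_t)\Big],$$
$$U(b_0)=\mathbb E\Big[\sum_{s<t}\gamma^s\big(r(b_s,a_s)+u(b_s)\big)+\gamma^tU(b_t)\Big].$$
By the definition of a phase, $U^\circ(b_0)-U(b_0)\le2\phi_0$. Subtracting the two displays and using $G=(U^\circ-U)+w$ gives
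$$\gamma^t\,\mathbb EG(b_t)\le2\phi_0+\sum_{s<t}\phi_s+\phi_t\le(2t+5)\phi_t\le5T\phi_t.$$
By (9), $\mathbb EG(b_t)\le10T^2\,\mathbb ER(b_t)$.

Put $y_0=\epsilon/(16T)$. Call $b$ *productive* if $R(b)\ge G(b)/(40T^2)$ and $R(b)\ge y_0$. For each of these two conditions, the beliefs that fail it contribute at most a quarter of $\mathbb ER(b_t)$. Let $Y=R(b_t)$ if $b_t$ is productive, and let $Y=0$ otherwise. Then $\mathbb EY\ge2y_0$.

We next bound the sum of $Y$ on every run. If $Y\in[y,2y)$, then $G(b_t)\le\min\{H,80T^2y\}$, and one of the two terms of $R(b_t)$ is at least $y/2$. Apply Lemma 7(a) and (c) with $\delta=y/2$ and $\eta=\min\{H,80T^2y\}$. A phase has at most $C\Lambda^dT^2(H/y)^{d/2}$ such trials.

There are $O(T)$ values $y=2^iy_0\le H$, and $y^{1-d/2}$ is nonincreasing because $d\ge2$. Summing over these values and over the phases gives
$$\sum_{\text{trials}}Y\le C\Lambda^dT^4\,y_0\,(H/y_0)^{d/2}.$$
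Every trial contributes at least $2y_0$ in conditional expectation. So the expected number of trials is at most $C\Lambda^dT^4(H/y_0)^{d/2}$, and each performs $T$ backups. ∎

### 6.3 Optimality

We first show that the gap between the exponents of Theorems 3 and 4 is real.

**Theorem 8 (Lower bound for HSVI).** *Fix $n\ge3$ and $\gamma\le\rho<1$. Consider Algorithm 1 with the convex hull bound, and let $\epsilon$ be sufficiently small.*

*(a) There is a POMDP with $n+2$ actions and $\Lambda=O(\log^2(1/\epsilon))$ on which it performs $\Omega(\epsilon^{-n/2})$ backups.*

*(b) For every fixed $\zeta>0$, there is such a POMDP with only $\mathrm{poly}(1/\epsilon)$ observations on which it performs $\Omega(\epsilon^{-n/2+\zeta})$ backups.*

The hard instance has three features:

- The value function is constant on a ball of beliefs.
- The ball contains about $1/\epsilon$ concentric shells, each with about $\epsilon^{-(d-1)/2}$ well-separated beliefs.
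- The observation probabilities force the search to treat the shells from the inside out.

The instance for (a) has exponentially many observations. Part (b) shows that polynomial size does not improve the exponent.

**Theorem 9 (Lower bound for every order of backups).** *Fix $n\ge3$ and $\gamma$. For every small $\epsilon$, there is a POMDP on which, under Assumption 1, every sequence of convex hull backups achieving $w(b_0)\le\epsilon$ has length $\Omega(\epsilon^{-(n-1)/2})$.*

Finally, the polynomial bounds fail without slack.

**Theorem 10 (The original thresholds).** *Let $H\ge2$ be an integer, $\rho=\gamma=1-1/H$, and $\epsilon=\gamma^H/4\ge1/16$. There is a POMDP with four states, five actions, two observations and an $O(H)$-bit description on which Algorithm 1 performs at least $2^H-1$ backups, with either interpolation.*

On this instance, the whole simplex has an $(\epsilon/H^2)$-net of size $O(H^6)$. By Theorems 1 and 3, taking $\rho=(1+\gamma)/2$ reduces the number of backups to a polynomial in $H$. The example uses a specific value of $\epsilon$ and does not address variants that change $\epsilon$ between trials.

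All three proofs are in the appendix.

## 7 Examples and Extensions

### 7.1 Beliefs Bounded Away from the Boundary

Suppose $P(s',o\mid s,a)\ge\beta_0P(o\mid s,a)$ for all $s,s',a,o$, and every positive coordinate of $b_0$ is at least $\beta_0$. Bayes' rule gives $\beta\ge\beta_0$. For fixed $\beta_0$, Theorems 1 and 3 then give $O(\epsilon^{-(n-1)})$ and $O(\epsilon^{-n/2})$ without logarithmic factors.

### 7.2 Mixed Observability

Suppose every reachable belief is supported on one of $J$ sets of $k\ge3$ states. This happens when the state consists of an observed component with $J$ values and a hidden component with $k$ values (Ong et al., 2010).

The cells can then be built separately in the $J$ corresponding faces of $\Delta$. Convexity and the range $[0,H]$ are preserved under restriction to a face, and the dimension enters our upper bounds only through the cells. Theorems 3 and 4 and the upper bound of Theorem 1 therefore hold with $n$ replaced by $k$ and an extra factor $J$.

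## 8 Conclusion

For a fixed number of states, HSVI can take exponential time with its original thresholds and is polynomial with slack. With slack, its accuracy exponent is $n-1$ for the sawtooth bound and $n/2$ for the convex hull. Sampling the observations attains the optimal exponent $(n-1)/2$.

These results count backups, and a convex hull backup costs more because it solves linear programs. We have not optimized the powers of $H$ and $\Lambda$, or analyzed the additional sampling and pruning rules of SARSOP.

## Appendix A: Missing Proofs

### A.1 A Common Construction

Put $\kappa=1/(4H)$ and $v_*=(1-\kappa)H=H-\frac14$. The instances for Theorems 1, 8 and 10 contain the following actions.

- The action *rest* pays $1-\kappa$ in every state. Hence $V\ge L\ge v_*$.
- For each state $s$, the action *stay*$_s$ pays one in state $s$ and zero elsewhere. It preserves the state and reveals nothing. Hence $V(e_s)=H$, all corner values equal $H$, and Assumption 1 holds.

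If $V\le W\le H$ and $r(b,a)<3/4$, then
$$Q^W(b,a)<\tfrac34+\gamma H=v_*\le Q^W(b,\text{rest}).\tag{10}$$
Such an action is neither optimal at $b$ nor chosen there.

For Theorems 1 and 8, *rest* draws the next state from the uniform belief $\bar b$ and reveals nothing. One further action, *probe*, pays one in states 1 and 2 and zero elsewhere.

Put $R=1/(20n)$, and call $b$ *central* if $|b-\bar b|\le2R$. Central beliefs have all coordinates at least $1/(2n)$. At these beliefs, every action other than *rest* pays at most $2/3+4R<3/4$. Thus $V=v_*$ on central beliefs, and a trial that reaches one can continue only to $\bar b$.

### A.2 Proof of Theorem 1

*Upper bound.* Suppose two trials end at depth $t$, first at $b'$ and later at $b$. Suppose these beliefs lie in the same cell, with coordinates within $\zeta=\theta\epsilon_t/(4H)$ in the maximum norm. Each of their two vectors $\hat b(x)$ dominates $1-2\zeta$ times the other. After normalization, $b\ge\lambda b'$ coordinatewise, where $\lambda=1-4\zeta$.

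Let $v'$ and $\alpha'$ come from the deepest backup of the earlier trial. At the start of the later trial,
$$U(b)\le\lambda v'+(1-\lambda)H,\qquad L(b)\ge\lambda\langle\alpha',b'\rangle.$$
Lemma 5 gives $w(b)\le(1-\theta)\epsilon_t+4\zeta H=\epsilon_t$, a contradiction. Hence at most $C\Lambda^d(H/(\theta\epsilon_t))^d$ trials end at depth $t$. Multiply by $t+1$ and sum over $t$.

*Lower bound.* Let $\zeta=9\epsilon/\gamma\le1/4$. Choose a set $\mathcal G$ of at least $c\zeta^{-d}$ central beliefs, including $\bar b$, with pairwise $\ell_1$ distances at least $2\zeta$. The action *probe* draws an observation uniformly from $\mathcal G$, and then draws the next state from that belief.

Set $b_0=(e_1+e_2)/2$, so that $V(b_0)=1+\gamma v_*=H-\gamma/4$. Only $b_0$ and points of $\mathcal G$ are reachable, so $\Lambda=O(1)$. The $\ell_1$ distance from $b_0$ to $\mathcal G$ exceeds $1/2$.

Let $b\in\mathcal G$ be unstored. If a sawtooth representation of $b$ puts weight $\lambda$ on a non-corner point $b_i$, then $1-\lambda\ge\|b-b_i\|_1/2\ge\zeta$. Therefore $U(b)\ge v_*+\zeta/4$.

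While fewer than half the points of $\mathcal G$ are stored, every backup at $b_0$ thus stores at least $V(b_0)+\gamma\zeta/8$. Central beliefs have full support and cannot occur in a representation of $b_0$. Consequently $w(b_0)\ge\gamma\zeta/8>\epsilon$ until at least $|\mathcal G|/2$ backups have been made. ∎

### A.3 Proof of Theorem 8

**The instance.** Fix integers $m\ge2$ and $\ell\ge1$. Put $\sigma_0=\kappa/2$ and $h=\sigma_0m^{-\ell}$. Choose $M=\Theta(h^{-(d-1)/2})$ unit vectors in $\mathbb R^n$ with zero coordinate sum and pairwise inner products at most $1-h$. Call them *directions*.

For $y\ge0$ and $\sigma>0$ with $y+\sigma\le\sigma_0$, define the *counter belief*
$$b[y,\sigma]=(\tfrac12-y-\sigma,\ \tfrac12+y,\ \sigma,\ 0,\dots,0).$$
The initial belief is $b[0,\sigma_0]$. Under *probe*, the observation is drawn independently of the current state. It has one of two types.

- After a direction $u$, the next state is drawn from $\bar b+2Ru$ if the current state is 2, and from $\bar b$ otherwise. Thus $b[y,\sigma]$ becomes the central belief $\bar b+R_yu$, where $R_y=R(1+2y)$.
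- After a *digit* $i\in\{0,\dots,m-1\}$, state 3 moves to state 2 with probability $i/m$, stays with probability $1/m$, and otherwise moves to state 1. Other states do not move. Thus $b[y,\sigma]$ becomes $b[y+i\sigma/m,\sigma/m]$.

Let $q=\epsilon/(2H)\le1/4$. Each direction has probability $1/(2M)$. Digit $i\le m-2$ has probability $q^{i+1}/(2M)$. The remaining mass is at least $1/4$. It is divided equally among $\lceil2Mq^{-m}\rceil$ distinct observations, all of which act as digit $m-1$.

Order the observation classes as directions, digit 0, digit 1, and so on. Probabilities drop by a factor of at least $1/q$ from each class to the next, and widths are at most $H$. Step 2 of Algorithm 1 therefore has the following property.

> **Priority.** If an observation leads to a width at least $\epsilon$ above its threshold, no observation of a later class is chosen.

At counter beliefs, the *stay* actions are excluded by (10). The action *rest* has value $v_*$, while *probe* has value at least $1-\sigma_0+\gamma v_*=v_*+\kappa/2$. Hence *probe* is optimal there, and $V\ge v_*+\kappa/2$.

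Put $\xi=\kappa Rh/2$. We will choose $m$ and $\ell$ so that
$$\gamma^2\xi/4\ge2\epsilon_{\ell+1}.\tag{11}$$

**A lower bound on $U$.** Let $u$ be a direction and let $\lambda\ge0$. Suppose all stored central beliefs satisfy $\langle u,b-\bar b\rangle\le\lambda$. Then, for every $b$,
$$U(b)\ge v_*+\frac\kappa2\big(\langle u,b-\bar b\rangle-\lambda\big).\tag{12}$$
Indeed, the right side is affine and at most $v_*$ at stored central beliefs. It is at most $v_*+\kappa/2$ everywhere, so it also lies below the values stored at counter beliefs and corners.

**Shells cannot be skipped.** The counter beliefs at depth $\ell$ are $b[y,h]$ with $y/h\in\{0,\dots,m^\ell-1\}$. Call $y$ *good* if none of the $\ell$ base-$m$ digits of $y/h$ equals $m-1$. There are $(m-1)^\ell$ good values, and their shells
$$S_y=\{b:\ R_y-Rh<|b-\bar b|\le R_y\}$$
are disjoint.

Fix a good $y$. Suppose that, before a trial, all stored central beliefs lie within distance $R_y$ of $\bar b$, and fewer than $M/2$ lie in $S_y$. We show that the algorithm does not stop, and that the trial stores no central belief beyond distance $R_y$.

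Every stored central belief is $\bar b$ plus a nonnegative multiple of a direction. Call a direction *free* if its ray has no stored point in $S_y$. At least $M/2$ directions are free. For a free $u$, inequality (12) applies with $\lambda=R_y-Rh$. For any $u$, it applies with $\lambda=R_y$. Hence $D=U-V$ satisfies
$$D(\bar b+R_yu)\ge\xi\quad(u\text{ free}),\qquad D(\bar b+R_{y'}u)\ge2\xi\quad(\text{all }u,\ y+h\le y'\le\sigma_0).$$

By (2), $D(b[y,h])\ge\gamma\xi/4$. Now take a proper ancestor of $b[y,h]$. Since $y$ is good, the child of this ancestor with digit $m-1$ has first parameter $y'\ge y+h$. By (2), that child has error at least $\gamma\xi$, and the ancestor has error at least $\gamma^2\xi/4$.

Consider the path from $b_0$ through $b[y,h]$ to a free direction. Since $w\ge D$, condition (11) puts every width on this path at least $\epsilon$ above its threshold. In particular, the algorithm does not stop.

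By priority, at a proper ancestor the trial can only rest, take a direction, take the next digit of $y/h$, or take a smaller digit. After a smaller digit, all subsequent counter beliefs have first parameter below $y$. At $b[y,h]$, the trial can only rest or take a direction. In every case, it stores no central belief beyond distance $R_y$.

Initially no central belief is stored. By induction, the algorithm runs until at least $M/2$ beliefs of $S_y$ are stored. This holds for every good $y$, so the number of backups is at least
$$(m-1)^\ell M/2\ \ge\ c\,(m-1)^\ell m^{\ell(d-1)/2}\ \ge\ c\,(m-1)^{\ell n/2}.$$

**Parameters.** Condition (11) reads $(m/\rho)^\ell\le c_0/\epsilon$, where $c_0=\gamma^2\kappa R\sigma_0\rho/16$.

For (a), take $\ell=1$ and $m=\lfloor c_0\rho/\epsilon\rfloor$.

For (b), fix $m$ and take the largest admissible $\ell$. The resulting exponent is
$$\frac n2\cdot\frac{\log(m-1)}{\log(m/\rho)},$$
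which exceeds $n/2-\zeta$ for large $m$. The number of observations is $O(Mq^{-m})=\mathrm{poly}(1/\epsilon)$.

In both cases $\beta\ge\min\{\sigma_0,1/(2n)\}\,m^{-T}$, so $\Lambda=O(\log^2(1/\epsilon))$. ∎

### A.4 Proof of Theorem 9

Let $\zeta=\sqrt{6\epsilon/\gamma}$. Choose a set $\mathcal G\subset\Delta$ of at least $c\zeta^{-d}$ beliefs at pairwise distances at least $2\zeta$. After every action, an observation is drawn uniformly from $\mathcal G$, and the next state is drawn from that belief. The initial belief is arbitrary.

The actions are the points of a $(\zeta/2)$-net of $\Delta$, with rewards $r(s,a)=1-\frac12|e_s-a|^2$. Then $r(b,a)=\frac12(1+|b|^2-|b-a|^2)$. Since the future depends on neither $b$ nor $a$,
$$f-\zeta^2/8\le V\le f,\qquad\text{where }f(b)=\tfrac12|b|^2+\text{const}.$$

If fewer than $|\mathcal G|/2$ points are stored, at least half the beliefs of $\mathcal G$ are at distance at least $\zeta$ from every stored point. For such a belief $b$ and any representation in (1),
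$$\sum_i\mu_iv_i\ge f(b)+\frac12\sum_i\mu_i|b_i-b|^2-\frac{\zeta^2}8\ge V(b)+\frac{3\zeta^2}8.$$
By (2), $w(b_0)\ge3\gamma\zeta^2/16>\epsilon$. At least $|\mathcal G|/2-n$ backups are therefore required. ∎

### A.5 Proof of Theorem 10

**The instance.** States $0,1,2$ record the number of heads on two coins, and the fourth state is $\star$. The actions are *rest* and the four *stay* actions. Put $\tau=2^{-10H}$.

Under *rest*, an observation $o\in\{1/3,2/3\}$ is drawn uniformly. Each coin is independently kept with probability $1/2$, and otherwise tossed again with bias $o$. State $\star$ persists with probability $\tau$ and otherwise moves to state 0.

Let $B(x)$ be the law of the number of heads on two independent coins of bias $x$. Set $b_0=(1-\tau)B(\frac12)+\tau e_\star$.

Repeated resting generates a binary tree. A node at depth $t$ has a belief of the form $b=(1-\tau)B(x)+\tau b''$ for some $b''\in\Delta$, and $b(\star)=\tau^{t+1}$. Its parameter $x\in[\frac13,\frac23]$ evolves by $x\mapsto(x+o)/2$. Distinct nodes at depth $t$ therefore have parameters at least $2^{-t}/3$ apart.

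All coordinates of these beliefs are below $3/4$. By (10), the algorithm always rests, and $V=v_*$ on the tree. Since $w\le1/4=\epsilon_H$, only nodes of depth below $H$ are backed up. We show that all $2^H-1$ of them must be.

**A barrier.** Suppose a node $z$ of depth below $H$ is never backed up. Mark $z$ and its ancestors. Put $\nu=4^{-H}/(72H)$. For a node $b$ at depth $t\le H$, define
$$\varphi(b)=\gamma^{H-t}\big(1+\nu\,2^{t-H}\,\mathbf 1[b\text{ is marked}]\big),$$
and set $\varphi=1$ at the corners. Then $1/4\le\varphi\le1$. At every node of depth below $H$ other than $z$, the value of $\varphi$ is $\gamma$ times its average over the two children.

We claim that whenever a node $b$ is a convex combination $\sum_i\mu_ib_i$ of corners and nodes, all of depth at most $H$,
$$\sum_i\mu_i\varphi(b_i)\ge\varphi(b)-4\tau.\tag{13}$$

Let $b$ have depth $t$ and parameter $x$. Let $F$ be the linear function with values $x^2,\ -x(1-x),\ (1-x)^2,\ 0$ at $e_0,e_1,e_2,e_\star$. Then $|F|\le1$ on $\Delta$ and $F(B(x'))=(x-x')^2$. At a node with parameter $x'$, the value of $F$ is within $2\tau$ of $(x-x')^2$.

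Set $\chi=1/(8H)$ if $b$ is marked, and $\chi=0$ otherwise. Define the affine function
$$A(b')=\varphi(b)-\chi F(b')-2\tau^{-t}\,b'(\star).$$
We have $A(b)\ge\varphi(b)-3\tau$. To prove (13), it suffices to check that $A(b')\le\varphi(b')+\tau$ at every corner and every node $b'$.

If $b'$ is a shallower node, then $b'(\star)\ge\tau^t$ and $A(b')\le0$. For all other $b'$, if $b$ is unmarked, then $A(b')\le\gamma^{H-t}\le\varphi(b')$. If $b$ is marked, then $t<H$ and three cases remain.

- If $b'$ is a deeper node or a corner, then $A(b')\le\gamma^{H-t}(1+\nu+4\chi)\le\gamma^{H-t}(1+1/H)\le\gamma^{H-t-1}\le\varphi(b')$.
- If $b'\ne b$ has depth $t$, then $A(b')\le\gamma^{H-t}+\nu-\chi(4^{-H}/9-2\tau)\le\varphi(b')+\tau$.
- If $b'=b$, then $A(b')\le\varphi(b)+2\chi\tau\le\varphi(b)+\tau$.

This proves (13).

**The upper bound stays above the barrier.** Rescale values by $v\mapsto4(v-v_*)$, and let $f=4(U-v_*)$. Corners now have value one, and a backup stores $\gamma$ times the average of $f$ over the children.

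Put $\eta=4\tau H$. We show by induction that every stored value is at least $\varphi-\gamma\eta$. This holds initially. Whenever it holds, (13) gives, for either interpolation,
$$f\ge\varphi-\gamma\eta-4\tau=\varphi-\eta$$
at all nodes of depth at most $H$. The next backup is at a node $b\ne z$, so it stores at least $\varphi(b)-\gamma\eta$. This completes the induction.

At all times, therefore,
$$4w(b_0)\ge\gamma^H+\tfrac14\nu\,2^{-H}-4\tau H>\gamma^H=4\epsilon.$$
The strict inequality holds because $2^{7H}>1152H^2$ for $H\ge2$. So the algorithm cannot stop before it has backed up every node of depth below $H$. ∎
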